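# Tight Computational Lower Bounds for Linear Representation Learning from Non-Isotropic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression tasks that share a linear representation can be learned jointly even when each has its own covariate covariance. The algorithm DFW of Zhang, Toso, Anderson and Matni handles this by whitening each task. Its noise level is governed by the least excited direction of each task, whereas empirical risk minimization (ERM) profits from every direction. We show that efficient algorithms cannot close this gap. Under the randomized Exponential Time Hypothesis (ETH), there are rank-two Gaussian instances on which ERM beats the whitening rate by any prescribed polynomial factor, while no subexponential-time estimator beats it by more than a constant. This holds with known covariances and with more samples per task than dimensions. Under Gap-ETH we also determine the best excess risk attainable in polynomial time, up to one logarithm. It contains a condition-number term that ERM does not pay. A convex refinement of whitening matches both bounds. It locates the per-task sample size and the warm-start radius at which the obstruction disappears.

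## 1 Introduction

Learning features from many related tasks is attractive because all of the data can be spent on the parameters that the tasks have in common. In the linear model of this idea, task $t\in[T]$ supplies $N$ samples
$$y=f_t^\top\Phi_\star x+\text{noise},\qquad x\in\mathbb R^d,\quad \Phi_\star\in\mathbb R^{r\times d},$$
and the learner must find the row space of $\Phi_\star$. The risk of ERM depends at most logarithmically on the conditioning of the task covariances $\Sigma_t$ [2], but ERM is a non-convex problem. Zhang, Toso, Anderson and Matni [1] gave an efficient alternative, De-bias & Feature-Whiten (DFW). For fixed rank, noise variance $\sigma^2$ and $\lambda_{\min}(\Sigma_t)=1$, the statistical term in their bound is, up to logarithms, the *whitening rate*
$$\omega:=\sigma\sqrt{d/(NT)}.$$

This matches ERM when condition numbers are treated as constants. For strongly non-isotropic data, however, the two guarantees separate. The rate $\omega$ does not improve when different tasks excite different directions, although the pooled Fisher information may grow by a large factor $\lambda$. Moreover, converting $\omega$ into an excess-risk bound costs a factor $\bar\kappa$, the norm of the average covariance. We determine how much of each loss an efficient algorithm can recover.

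**Contributions:**

- We prove under ETH that $\omega$ is optimal up to a constant for subexponential-time estimators, on instances where ERM attains $\tilde O(\omega/\sqrt\lambda)$. The estimator may output as many as $\Omega(d)$ features (Theorem 1).
- We prove under Gap-ETH that the factor $\bar\kappa$ cannot be reduced below $1+\sigma^2\bar\kappa/N$ (Theorem 2).
- We give a polynomial-time algorithm that matches both results (Theorem 3). From a warm start at distance $\kappa^{-1/2}$, where $\kappa$ bounds the per-task condition numbers, it attains the risk bound of ERM. No smaller exponent than $1/2$ suffices (Corollary 1).

**Theorem (main results, informal).** *Let $r=2$, $T\ge d$ and $N\gtrsim d+\sigma^2\log T$, and assume Gap-ETH. Up to logarithms, the best worst-case guarantees in polynomial time are*
$$\text{subspace distance}\asymp\begin{cases}\omega,& N\ll\sigma^2\bar\kappa/\lambda,\\ \omega/\sqrt\lambda,& N\gg\sigma^2\bar\kappa/\lambda,\end{cases}\qquad \text{excess risk}\asymp\omega^2\Big(1+\frac{\sigma^2\bar\kappa}{N}\Big).$$
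*For $T=d$, ERM has excess risk $\tilde O(\omega^2)$ on every instance, and subspace distance $\tilde O(\omega/\sqrt\lambda)$ on the hard instances of the first case.*

The threshold concerns the number of samples *per task*. It does not fall as tasks are added.

### 1.1 Related Work

**Multi-task linear regression:** ERM is analyzed in [2, 3], and efficient methods for isotropic covariates in [4, 5]. For non-isotropic covariates, [1] and its preconditioned successor [6] have noise levels proportional to $\lambda_{\min}(\Sigma_t)^{-1/2}$ and assume a warm start of radius $O(1/\kappa)$. Niu et al. [7] and Cai, Chakraborty and Kpotufe [8] obtain minimax rates for well-conditioned designs, where spectral methods are optimal. We know of no earlier separation between efficient estimators and ERM in the regime $N\gtrsim d$ of [1].

**Hardness of low-rank problems:** Weighted low-rank approximation and matrix completion are hard in the worst case [9, 10, 11]. These results concern fitting a given matrix. In our setting the representation is efficiently estimable with vanishing error, and only the rate is in question. Our construction uses the classical device of expressing a product through a rank constraint.

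**Conditioning and computation:** The closest precedent is the theorem of Zhang, Wainwright and Jordan [12]. They show that polynomial-time $k$-sparse predictors must pay the Lasso's restricted-eigenvalue factor, up to a loss of $k^{\delta}$; see also [13]. We follow them in deriving a statistical gap from worst-case complexity. To lose only a constant, we let the samples leak a small linear amount of information about the witness and pay for it in running time. The same trade is known in cryptography as complexity leveraging.

## 2 Problem Formulation

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The rank $r$ is fixed and $d$ is sufficiently large. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $r$ and on the constants of the complexity hypotheses.

**Regression Model.** Task $t$ provides $N$ independent samples with $x\sim\mathcal N(0,\Sigma_t)$ and $y=m_t^\top x+w$, where $w\sim\mathcal N(0,\sigma^2)$ is independent of $x$. Here $m_t=\Phi_\star^\top f_t$, and $\Phi_\star$ has orthonormal rows. Tasks are independent. This is a special case of the model of [1], so our lower bounds apply to that model as well. Put
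$$\kappa=\max_t\|\Sigma_t\|,\qquad\bar\kappa=\Big\|\frac1T\sum_t\Sigma_t\Big\|.$$

**Assumption 1 (Regular instances).** For all $t$, $\Sigma_t\succeq I$ and $1\le\|f_t\|\le2$, and $\frac1T\sum_tf_tf_t^\top\succeq I/(3r)$. Moreover $d\le T\le e^d$, $\bar\kappa\le e^d$, and $N\ge C_0(d+\sigma^2\log T)$ for a large constant $C_0$.

This implies the sample-size burn-in of [1], with the subgaussian constant read as that of the whitened covariates, as in [2]. The noise level of [1] is $\sigma_{\rm avg}^2=\frac1T\sum_t\sigma^2\|f_t\|^2/\lambda_{\min}(\Sigma_t)$, which is at most $4\sigma^2$ here.

**Measures of Error.** Let $\Pi_\Phi$ be the orthogonal projector onto the row space of $\Phi$. The *subspace distance* and *excess risk* are
$$\operatorname{dist}(\Phi,\Phi_\star)=\|\Phi_\star(I-\Pi_\Phi)\|,\qquad \mathcal R(\Phi)=\frac1T\sum_{t}\min_f\|\Phi^\top f-m_t\|_{\Sigma_t}^2 .$$
Estimates have rank $r$ unless we say otherwise. Assumption 1 gives
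$$\operatorname{dist}(\Phi,\Phi_\star)^2/(3r)\le\mathcal R(\Phi)\le4r\bar\kappa\operatorname{dist}(\Phi,\Phi_\star)^2.\tag{1}$$

**Definition 1 (Pooled information).** Let
$$\lambda=\min_{\Delta\Phi_\star^\top=0,\ \|\Delta\|_F=1}\ \frac1T\sum_t\min_g\|\Delta^\top f_t+\Phi_\star^\top g\|_{\Sigma_t}^2,\qquad\chi=\bar\kappa/\lambda .$$

Thus $NT\lambda/\sigma^2$ is the smallest eigenvalue of the Fisher information for the row space, with the heads $f_t$ as nuisance parameters. We always have $1/(3r)\le\lambda\le4\bar\kappa$.

**Computational Model.** In the lower bounds, $N,T,\sigma$ and any further parameter follow a *schedule*. This means that they are rational functions of $d$, computable in time $\operatorname{poly}(d)$, lying between $1/\operatorname{poly}(d)$ and $\operatorname{poly}(d)$, and consistent with Assumption 1. An *estimator* is a randomized algorithm that receives $\operatorname{poly}(d)$ digits of each data entry and of each entry of the true covariances. It returns a rational basis of a subspace. It *achieves* a bound on a family if, for all large $d$, the bound holds with probability at least $1/2$ on every instance of the family.

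We use the randomized forms of two hypotheses.

- **ETH** [14]: for some $\delta>0$, 3-SAT on $n'$ variables has no $O(2^{\delta n'})$-time algorithm.
- **Gap-ETH** [15, 16]: for some $\delta,\eta'>0$ and $\ell$, no $O(2^{\delta n'})$-time algorithm distinguishes satisfiable 3-CNFs from those in which every assignment violates an $\eta'$ fraction of the clauses. This is required even when each variable occurs in between $1$ and $\ell$ clauses.

## 3 Computational Limits of Linear Representation Learning

We construct the hard instances in §3.1, derive the lower bounds in §3.2 and match them in §3.3. All proofs are in Appendix A.

### 3.1 Hiding a Boolean System Below the Noise

An *$L$-sparse system* is an integer system $As=b$ in unknowns $s\in\{\pm1\}^n$, where the absolute row and column sums of $A$ are at most $L$. In particular $\|A\|\le L$. Fix such a system and a solution $s$. Let $d=2n+2$ and write vectors of $\mathbb R^d$ as $(h,p,q)\in\mathbb R^2\times\mathbb R^n\times\mathbb R^n$. For a small constant $\alpha\in(0,1)$, set
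$$\gamma=\frac{\alpha\sigma}{\sqrt N},\qquad\epsilon=\frac{\gamma}{\sqrt T}=\frac{\alpha\omega}{\sqrt d},\qquad D=\operatorname{diag}(I_2,\epsilon I_{2n}).$$
The scale $\gamma$ lies just below the accuracy with which isotropic data reveal a head. The scale $\epsilon$ plays the same role for an entry of the representation. Given $\Lambda\ge0$, define
$$z_t=(h_t,\ h_{t,1}s,\ h_{t,2}s),\qquad m_t=Dz_t,\qquad\Sigma_t=I+\Lambda D^{-1}B_t^\top B_tD^{-1},\tag{2}$$
with heads $h_t$ and linear maps $B_t$ as follows.

| Task | $h_t$ | $B_t(h,p,q)$ | Reference $z_t^0$ |
|---|---|---|---|
| I | $(1,0)$ | $(\sqrt n\,h,\ q,\ \gamma Ap)$ | $(1,0,A^\dagger b,0)$ |
| II | $(0,1)$ | $(\sqrt n\,h,\ p)$ | $(0,1,0,0)$ |
| III | $(1,1)$ | $(\sqrt n\,h,\ p-q)$ | $(1,1,0,0)$ |
| $i\in[n]$ | $(1,\gamma s_i)$ | $(h_1,\ q_i,\ \gamma p_i-h_2)$ | $(1,0,0,\gamma e_i)$ |
| the rest | alternately $(1,0)$, $(0,1)$ | $0$ | $(h_t,0,0)$ |

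The representation is spanned by $v_1=(1,0,\epsilon s,0)$ and $v_2=(0,1,0,\epsilon s)$. Let $G$ be the first $n+3$ tasks, and let $\mathcal R_G$ be $\mathcal R$ with its sum restricted to $G$.

For large $\Lambda$, task $t$ measures $B_tz_t$ very accurately. Tasks I–III force a plane consistent with these measurements to be $\{(h,h_1s',h_2s')\}$ for a real vector $s'$ with $As'=b$. Task $i$ then demands both $h_2=\gamma s_i'$ and $h_2s_i'=\gamma$, so $s_i'=\pm1$.

Yet the accurate measurements can be simulated without knowing $s$. Let $\mathbb P_s$ be the law of the data. Let $\mathbb P_0$ be the law obtained by replacing each $m_t$ with $Dz_t^0$. It depends only on $(A,b)$.

**Lemma 1 (Simulation).** *Instance (2) is regular, with $\sigma_{\rm avg}\asymp\sigma$, $\kappa\le1+(L^2+5)\Lambda/\epsilon^2$ and $\bar\kappa\le1+(L^2+5)\Lambda/\gamma^2$. Any event concerning the output of an estimator that has probability at least $1/2$ under $\mathbb P_s$ has probability at least $\frac14e^{-3\alpha^2n}$ under $\mathbb P_0$.*

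The forcing argument is stable under errors, even for planes that are far from the truth.

**Lemma 2 (Rounding).** *There are $c_L,C_L>0$, depending only on $L$, with the following property. Let $\Lambda>0$, let $\Phi$ have rank two, and put $\mathcal E=\mathcal R_G(\Phi)/(\Lambda\epsilon^2)$.*

*(a) If $\mathcal E\le n/4$, the row space of $\Phi$ contains a unique vector with $h=(1,0)$. The signs of its $p$-block violate at most $C_L\mathcal E$ equations.*

*(b) If $s$ is the only solution, then $c_L\Lambda/2\le\lambda\le C_L(1+\Lambda)$ and*
$$\mathcal R_G(\Phi)\ge c_L\Lambda\min\{\operatorname{dist}(\Phi,\Phi_\star)^2,\epsilon^2\}.\tag{3}$$

### 3.2 Lower Bounds

Our benchmark is the following form of the ERM guarantee of Du et al. [2].

**Proposition 1 (ERM).** *On a regular instance, let $(\hat m_t)$ minimize the squared loss on the first $T'\ge d$ tasks among families of rank at most $r$. With probability at least $0.9$,*
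$$\sum_{t\le T'}\|\hat m_t-m_t\|_{\Sigma_t}^2\lesssim\sigma^2T'\log(\kappa NT)/N.$$
*In particular, ERM on all tasks has $\mathcal R\lesssim\sigma^2\log(\kappa NT)/N$.*

We can now state the two main results.

**Theorem 1 (The whitening rate is computationally optimal).** *Assume ETH. There is $c>0$ such that, for every schedule with $\Lambda\ge T^2$, some family of regular rank-two instances has $\lambda\asymp\Lambda$, $\sigma_{\rm avg}\asymp\sigma$, $\chi\lesssim N/\sigma^2$ and the following properties.*

*(a) For any $d\le T'\le T$, ERM on the first $T'$ tasks satisfies, with probability at least $0.9$,*
$$\operatorname{dist}(\hat\Phi,\Phi_\star)^2\lesssim\frac{\omega^2}{\lambda}\cdot\frac{T'}{d}\log(\kappa NT).$$

*(b) No estimator running in time $O(2^{cd})$ achieves $\operatorname{dist}(\hat\Phi,\Phi_\star)\le c\,\omega$, even if $\hat\Phi$ may have up to $cd$ rows.*

**Theorem 2 (Excess risk).** *Assume Gap-ETH. There is $c>0$ such that, for every schedule with $\bar\kappa_0\ge1$, no estimator running in time $O(2^{cd})$ achieves*
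$$\mathcal R(\hat\Phi)\le c\,\omega^2\big(1+\sigma^2\bar\kappa_0/N\big)$$
*on the regular rank-two instances with $\bar\kappa\le\bar\kappa_0$.*

For example, take $T=d$ and $N\asymp\sigma^2\log T\gtrsim d$. Efficient estimators then lose a factor $\tilde\Omega(\bar\kappa_0)$ against ERM. At this burn-in, the conversion (1) applied to the whitening rate is already optimal up to a logarithm.

### 3.3 A Matching Algorithm: Whiten, Then Linearize

The algorithm starts from a spectral estimate that multiplies statistics from independent batches, as in [17, 7]. It continues with Gauss–Newton steps, a standard tool in low-rank recovery [18]. Each head is confined to its confidence ball, and the step is penalized by a bound on the discarded bilinear term. These two modifications remove $\kappa$ from the analysis.

**Algorithm 1.** The inputs are the data, $\sigma$, and an integer $K\ge1$. We ignore the rounding of batch sizes.

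1. In each task, compute least-squares estimates $\hat m_t^{(1)},\hat m_t^{(2)},\hat m_t^{(3)}$ on three disjoint batches of size $N/5$.
2. Let the rows of $\Phi_0$ be the top $r$ left singular vectors of $\frac1T\sum_t\hat m_t^{(1)}\hat m_t^{(2)\top}$. Set $\hat h_t=\Phi_0\hat m_t^{(3)}$ and $\Psi=\Phi_0$.
3. For $k=1,\dots,K$, take a fresh batch of size $N'=N/(5K)$ if $k<K$, and $N'=N/5$ if $k=K$. Let $X_t,y_t$ be its design matrix and labels, divided by $\sqrt{N'}$. For a large constant $C_1$, put
$$\beta=C_1\sigma\sqrt{\log T/N'},\qquad J(E)=\beta^2\sum_t\|X_tE^\top\|_F^2.$$
Replace $\Psi$ by the minimizer $\Psi_+$ of the convex program
$$\min_{\Psi_+\Phi_0^\top=I,\ \|g_t\|\le\beta}\ \sum_t\big\|y_t-X_t(\Psi_+^\top\hat h_t+\Psi^\top g_t)\big\|^2+J(\Psi_+-\Psi).\tag{4}$$
4. Return $\hat\Phi=\Psi$.

The algorithm runs in polynomial time and does not use the covariances. Write $\Psi_\star=(\Phi_\star\Phi_0^\top)^{-1}\Phi_\star$ for the true representation in the normalization of (4).

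**Lemma 3 (One step).** *On a regular instance, fix $\Phi_0$, $\Psi$ and $(\hat h_t)$ with $\operatorname{dist}(\Phi_0,\Phi_\star)\le1/2$, $\Psi\Phi_0^\top=I$ and $\|\hat h_t-\Phi_0m_t\|\le\beta/2$. If $N'\gtrsim d$, then with probability at least $1-T^{-2}-2e^{-d}$,*
$$\mathcal R(\Psi_+)+\lambda\|\Psi_+-\Psi_\star\|_F^2\le C_2\frac{\sigma^2}{N'}\Big(\frac dT+\bar\kappa\log T\,\|\Psi-\Psi_\star\|_F^2\Big).$$

**Theorem 3 (Upper bounds).** *On a regular instance, each of the following holds with probability at least $0.9$.*

*(a) The spectral estimate satisfies $\operatorname{dist}(\Phi_0,\Phi_\star)\lesssim\omega$.*

*(b) With $K=1$, $\ \mathcal R(\hat\Phi)\lesssim\omega^2\big(1+\sigma^2\bar\kappa\log T/N\big)$.*

*(c) With $K=1+\lceil\log_2(4\bar\kappa)\rceil$ and $N\gtrsim K(d+\sigma^2\chi\log T)$, $\ \operatorname{dist}(\hat\Phi,\Phi_\star)\lesssim\omega/\sqrt\lambda$.*

Part (a) matches Theorem 1(b) up to a constant, and part (b) matches Theorem 2 up to $\log T$. By part (c), the relation $N\asymp\sigma^2\chi$ in Theorem 1 is the threshold, up to logarithms.

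**Corollary 1 (Warm starts).** *Given a data-independent $\Phi_0$ within distance $\frac12\kappa^{-1/2}$ of $\Phi_\star$, one step of (4) gives $\mathcal R\lesssim\sigma^2\log T/N$ with probability at least $0.9$. Conversely, assume ETH and fix $\zeta\in(0,1/2)$. On some family with a known $\Phi_0$ within distance $\kappa^{-1/2+\zeta}$, no $O(2^{cd})$-time estimator achieves $\mathcal R\le c\,\sigma^2d/N$, for a constant $c>0$.*

The first bound is that of ERM. The second is the order of the risk from fitting each task separately.

**Remark 1 (Relation to DFW).** The descent theorem of [1] assumes a warm start of radius $O(1/\kappa)$. On the instances of Theorem 1 this radius is smaller than $\omega$, so that theorem cannot be iterated there and is not contradicted. Our results concern its *rate*. The rate is attainable for every $\kappa$ without a warm start, and in general it cannot be improved efficiently.

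## 4 Discussion and Future Work

Whitening discards information, and in the worst case that information is computationally out of reach. It becomes usable once each head can be estimated to accuracy about $\chi^{-1/2}$ from its own task.

The lower bounds are conditional, and their instances have per-task condition numbers that grow polynomially. Theorem 2 and Corollary 1 require the estimate to have rank two, while Theorem 1 does not. The upper bounds cover independent samples and scalar outputs. Natural next questions are whether the factor $\log T$ can be removed, what the efficient rate is in terms of $\kappa$ alone, and whether Theorem 3 extends to trajectories.

## A Theoretical Analysis

### A.1 Preliminaries

We use five known facts.

- **(F1)** If $N'\gtrsim d$, then with probability $1-e^{-d}$ the sample covariances of $N'$ points satisfy $\frac12\Sigma_t\preceq\hat\Sigma_t\preceq2\Sigma_t$ for all $t\le T\le e^d$ [19, §4.6].
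- **(F2)** Let $Z\in\mathbb R^{T\times d}$ have independent centered Gaussian rows with covariances at most $\varsigma^2I$, and fix $U\in\mathbb R^{T\times k}$. Then $\|U^\top Z\|\lesssim\varsigma\|U\|\sqrt{d+k}$ with probability $1-e^{-d}$. This is a union bound over $1/4$-nets of two spheres [19, §4.4].
- **(F3)** The $n_1\times n_2$ matrices of rank at most $k$ and unit Frobenius norm have a $\zeta$-net of size $(9/\zeta)^{(n_1+n_2+1)k}$ [20, Lemma 3.1].
- **(F4)** For each $\delta>0$, the solution set of a 3-CNF on $n'$ variables is the union of the solution sets of at most $2^{\delta n'}$ 3-CNFs in which every variable occurs $O_\delta(1)$ times. These are computable in time $2^{\delta n'}\operatorname{poly}(n')$ [14].
- **(F5)** Under ETH there is $\delta_0>0$ such that 3-SAT with the promise of at most one solution has no randomized $O(2^{\delta_0n'})$-time algorithm [21].

**Lemma 4.** *Under ETH there are $L,c_\star>0$ such that no randomized $O(2^{c_\star n})$-time algorithm solves every uniquely solvable $L$-sparse system with probability $2/3$. Under Gap-ETH there are $L,c_\star,\eta>0$ such that no such algorithm finds, for every solvable $L$-sparse system, signs violating at most $\eta n$ equations.*

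*Proof.* For each clause introduce new bits $u,v$, and require the number of true literals to equal $1+u+2v$. This is possible exactly when the clause is satisfied, and then $u,v$ are unique. Writing bits as $(1+s_j)/2$ and doubling gives an integer equation. A formula with at most $\ell$ occurrences per variable thus becomes a $\max\{6,\ell\}$-sparse system with the same number of solutions and $n\le(1+2\ell)n'$.

For the first claim, apply (F4) with $\delta=\delta_0/3$ to a formula with at most one solution. Each resulting system has at most one solution. Running a solver on each and checking its output contradicts (F5) if $c_\star(1+2\ell)\le\delta_0/3$.

For the second claim, $n$ is at most five times the number of clauses, and each violated clause gives a violated equation. Take $\eta=\eta'/6$ and $c_\star=\delta/(2+4\ell)$. ∎

### A.2 The Hard Instances

**Proof of Lemma 1.** We have $n\epsilon^2\le\gamma^2\le1$. The vectors $v_1,v_2$ are orthogonal with common norm $\rho=\sqrt{1+n\epsilon^2}\le\sqrt2$. Hence $f_t=\rho h_t$ has norm in $[1,2]$. Each of the heads $(1,0)$ and $(0,1)$ occurs at least $(T-n-2)/2\ge T/6$ times, which gives task diversity. At least $T/3$ tasks are isotropic, so $\sigma_{\rm avg}\asymp\sigma$.

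For $m=(h,p,q)$ we have $\epsilon D^{-1}m=(\epsilon h,p,q)$, so
$$\begin{aligned}\epsilon^2\sum_t\|B_tD^{-1}m\|^2={}&3n\epsilon^2\|h\|^2+\|q\|^2+\gamma^2\|Ap\|^2+\|p\|^2+\|p-q\|^2\\&+\sum_i\big(\epsilon^2h_1^2+q_i^2+(\gamma p_i-\epsilon h_2)^2\big)\ \le\ (L^2+5)\|m\|^2.\end{aligned}$$
This bounds $\kappa$. Since $T\epsilon^2=\gamma^2$, it also bounds $\bar\kappa$.

For tasks I, II, III and $i$, the differences $z_t-z_t^0$ are
$$(0,0,s-A^\dagger b,0),\quad(0,0,0,s),\quad(0,0,s,s),\quad\big(0,\gamma s_i,s,\gamma(s_is-e_i)\big).$$
Each lies in the kernel of $B_t$, because $As=b$ and $s_i^2=1$. So only the identity part of $\Sigma_t$ contributes to the divergence. Also $\|s-A^\dagger b\|\le\sqrt n$, since $A^\dagger b=A^\dagger As$ is an orthogonal projection of $s$. The covariates have the same law under both measures, and therefore
$$\mathrm{KL}(\mathbb P_s\|\mathbb P_0)=\frac N{2\sigma^2}\sum_t\|D(z_t-z_t^0)\|^2\le\frac N{2\sigma^2}(n\gamma^2+2Tn\epsilon^2)=\frac32\alpha^2n.$$
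For any event $S$, data processing gives $\mathrm{KL}\ge\mathbb P_s(S)\ln(1/\mathbb P_0(S))-\ln2$. The last claim follows. ∎

**Proof of Lemma 2.** Let $W$ be the image under $D^{-1}$ of the row space of $\Phi$. For $t\in G$, let $Dz_t'$ attain the minimum in the definition of $\mathcal R$, so $z_t'\in W$. By (2) and $T\epsilon^2=\gamma^2$,
$$\sum_{t\in G}\|B_t(z_t'-z_t)\|^2\le\gamma^2\mathcal E.\tag{5}$$
Let $h^t$ be the $h$-block of $z_t'$, and suppose $\mathcal E\le n/4$. Then $[h^{\rm I}\ h^{\rm II}]$ is within $1/2$ of the identity, so it is invertible. Hence $W=\{(h,Ph,Qh):h\in\mathbb R^2\}$ for some $P,Q\in\mathbb R^{n\times2}$. The signs in (a) are $s_i'=\operatorname{sign}(P_{i1})$, with $\operatorname{sign}(0)=1$.

*Local errors.* Define $\delta_i\ge0$ by letting $\gamma^2\delta_i^2$ be the sum of the squares of these nine numbers:
$$\begin{gathered}\|h^{\rm I}-(1,0)\|,\qquad\|h^{\rm II}-(0,1)\|,\qquad\|h^{\rm III}-(1,1)\|,\\(Qh^{\rm I})_i,\qquad(Ph^{\rm II})_i,\qquad((P-Q)h^{\rm III})_i,\\h^i_1-1,\qquad(Qh^i)_i-\gamma,\qquad\gamma(Ph^i)_i-h^i_2 .\end{gathered}$$
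Then (5) reads
$$\sum_i\delta_i^2+\|APh^{\rm I}-b\|^2\le\mathcal E.\tag{6}$$
Call $i$ *good* if $\delta_i\le c_1$, a small absolute constant. We claim that, for good $i$ and with absolute implied constants,
$$(P_{i1},P_{i2},Q_{i1},Q_{i2})=(s_i',0,0,s_i')+O(\delta_i).\tag{7}$$

Let $\mu$ be one plus the largest absolute value on the left of (7). The first six numbers give
$$Q_{i1},\quad P_{i2},\quad P_{i1}-Q_{i2}\ =\ O(\gamma\delta_i\mu).$$
Thus $\mu\le1+|P_{i1}|+O(c_1\mu)$, and so $\mu\le2(1+|P_{i1}|)$. Put $\tau=h^i_2/\gamma$. The last three numbers give
$$Q_{i2}\tau=1+O(\delta_i\mu),\qquad(1-\gamma P_{i2})\tau=P_{i1}+O(\delta_i\mu).$$
Multiply the first relation by $1-\gamma P_{i2}$ and the second by $Q_{i2}$. The left sides then agree, so
$$|P_{i1}^2-1|=O(\delta_i\mu^2)=O\big(\delta_i(1+P_{i1}^2)\big).$$
For small $c_1$ this forces $P_{i1}^2\le2$, and hence $\mu\le5$. Finally $|P_{i1}-s_i'|\le|P_{i1}^2-1|=O(\delta_i)$, which proves (7).

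*Part (a).* By (6), at most $\mathcal E/c_1^2$ indices are not good, and they occur in at most $L\mathcal E/c_1^2$ equations. Let $e$ equal $s'-Ph^{\rm I}$ on good indices and zero elsewhere. By (6) and (7), $\|e\|^2=O(\mathcal E)$. On the equations involving only good indices, $As'-b$ agrees with $(APh^{\rm I}-b)+Ae$. That vector has squared norm $O(L^2\mathcal E)$. Each violated equation contributes at least $1$, by integrality. This proves (a).

*Part (b).* Choose $c_2\le\min\{c_1^2,1/4\}$ so small that (a) allows no violation when $\mathcal E\le c_2$. If $\mathcal E>c_2$, then (3) is immediate. Otherwise $s'=s$ and every index is good. A unit vector of the true row space is $D(h,h_1s,h_2s)$ with $\|h\|\le1$. By (6) and (7), it is within $O(\epsilon\sqrt{\mathcal E})$ of $D(h,Ph,Qh)$. Hence $\operatorname{dist}^2=O(\epsilon^2\mathcal E)=O(\mathcal R_G/\Lambda)$, which proves (3).

Next let $\Delta$ and $(g_t)$ attain $\lambda$, and put $\Phi_u=\Phi_\star+u\Delta$. As $u\to0$, the heads $f_t+ug_t$ show that $\mathcal R(\Phi_u)\le(\lambda+o(1))u^2$. On the other hand $\operatorname{dist}(\Phi_u,\Phi_\star)^2=(\|\Delta\|^2+o(1))u^2$, and $\|\Delta\|^2\ge1/2$. So (3) gives $\lambda\ge c_L\Lambda/2$.

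For the upper bound, take a unit vector $a\perp s$. Let $\Delta$ have rows $(0,0,a,0)/\sqrt2$ and $(0,0,0,a)/\sqrt2$. Then
$$\sum_t\|B_tD^{-1}\Delta^\top h_t\|^2=\frac{\gamma^2}{2\epsilon^2}\big(\|Aa\|^2+2\big).$$
Choosing $g=0$ in Definition 1 yields $\lambda\le2+(L^2+2)\Lambda$. ∎

### A.3 The Lower Bounds

**Proof of Proposition 1.** For a $T'\times d$ matrix $\Theta$ with rows $\theta_t$, let $\mathcal X\Theta=(X_t\theta_t)_t$, with unnormalized designs. The error matrix $\hat\Theta$ has rank at most $2r$, and optimality gives $\|\mathcal X\hat\Theta\|^2\le2\langle w,\mathcal X\hat\Theta\rangle$. Condition on designs satisfying (F1). The map $\Theta\mapsto\mathcal X\Theta/\|\mathcal X\Theta\|$ is then $4\sqrt\kappa$-Lipschitz on the Frobenius unit sphere.

Apply (F3) with $\zeta=(\kappa NT)^{-1/2}$. With probability $0.95$, we have $\|w\|\le2\sigma\sqrt{NT}$, and every net point satisfies
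$$\langle w,\mathcal X\Theta\rangle/\|\mathcal X\Theta\|\lesssim\sigma\sqrt{T'\log(\kappa NT)}.$$
Passing to arbitrary $\Theta$ of rank at most $2r$ adds at most $4\sqrt\kappa\,\zeta\|w\|\le8\sigma$. So $\|\mathcal X\hat\Theta\|^2\lesssim\sigma^2T'\log(\kappa NT)$, and (F1) concludes. ∎

**Proof of Theorem 1.** Take $L,c_\star$ from the first part of Lemma 4. The family consists of the instances (2) built from uniquely solvable $L$-sparse systems. The rational constant $\alpha$ is fixed below in terms of $c_\star$. Lemmas 1 and 2 give $\lambda\asymp\Lambda$ and $\chi\lesssim\gamma^{-2}\asymp N/\sigma^2$.

*(a)* The first $T'$ tasks include $G$. Proposition 1 gives $\mathcal R_G(\hat\Phi)\lesssim\epsilon^2T'\log(\kappa NT)$. Since $\Lambda\ge T^2$, this is less than $c_L\Lambda\epsilon^2$ for large $d$. So (3) gives $\operatorname{dist}^2\lesssim\epsilon^2T'\log(\kappa NT)/\Lambda$, as claimed.

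*(b)* Set $c=\alpha^2/3$, and suppose an estimator as in (b) exists. Given $(A,b)$, run the following trial.

1. Draw data from $\mathbb P_0$ and run the estimator on it, with the covariances (2) and with its time limit enforced.
2. Let $U\subseteq\mathbb R^n$ be the projection of the output subspace onto the $p$-block. Draw $u$ uniformly from the ball of radius $2\sqrt n$ in $U$.
3. Test every sign vector within Hamming distance $5\alpha^2n$ of $\operatorname{sign}(u)$.

No step uses $s$. The required digits in step 1 can be sampled in polynomial time to total variation error $2^{-n}$. By Lemma 1, for small $\alpha$ the following holds with probability at least $\frac18e^{-3\alpha^2n}$: the output has at most $cd$ rows and $\operatorname{dist}\le c\omega$.

In that event, the distance from $v_1$ to the output subspace is at most
$$\sqrt2\,c\,\omega=\sqrt2\,c\,\epsilon\sqrt d/\alpha\le\alpha\epsilon\sqrt n,$$
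where we used $d\le4n$. So $s$ is within $\alpha\sqrt n$ of its projection onto $U$. By comparing volumes, $u$ falls within $\alpha\sqrt n$ of this projection with probability at least $(\alpha/2)^{cd}$. Then $\|u-s\|^2\le4\alpha^2n$, and $\|u-s\|^2\le5\alpha^2n$ after rounding $u$ to finite precision. Each wrong sign contributes at least $1$ to this squared distance, so step 3 finds $s$.

Repeating the trial $O(e^{3\alpha^2n}(2/\alpha)^{cd})$ times finds $s$ with probability $2/3$. With $H$ the binary entropy, the total time is
$$e^{3\alpha^2n}\,(2/\alpha)^{cd}\,2^{O(cd)}\,2^{H(5\alpha^2)n}\operatorname{poly}(n).$$
Its exponent per variable tends to $0$ with $\alpha$. Fixing $\alpha$ so that this exponent is below $c_\star$ contradicts Lemma 4. ∎

The decoder in (b) recovers the planted $s$ for any $\Lambda\ge0$, whether or not the solution is unique. We use this next.

**Proof of Theorem 2.** Take $L,c_\star,\eta$ from the second part of Lemma 4, and fix $\alpha$ as above. Suppose the estimator exists. Given a solvable system, fix any solution $s$ for the analysis. The reduction chooses between two cases according to the schedule at $d=2n+2$.

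If $\sigma^2\bar\kappa_0/N\le2$, take $\Lambda=0$, so that $\bar\kappa=1$. By (1), the guarantee implies $\operatorname{dist}\le\sqrt{18c}\,\omega$. When $\sqrt{18c}\le\alpha^2/3$, the preceding decoder finds $s$.

Otherwise $\bar\kappa_0>2$. Take $\Lambda=\gamma^2\bar\kappa_0/(2L^2+10)$, so that $\bar\kappa\le\bar\kappa_0$ by Lemma 1. The guarantee implies
$$\mathcal R\le2c\,\omega^2\sigma^2\bar\kappa_0/N=2c\,\alpha^{-4}\epsilon^2\gamma^2\bar\kappa_0\,d,\qquad\text{hence}\qquad\mathcal E\le16(L^2+5)\,c\,\alpha^{-4}n.$$
Choose $c$ so that the last bound is at most $n\min\{1/4,\eta/C_L\}$. Lemma 2(a) then gives signs violating at most $\eta n$ equations. By Lemma 1, this happens with probability at least $\frac18e^{-3\alpha^2n}$ on simulated data. Success can be checked, so the trial can be repeated.

In both cases the total time is $O(2^{c_\star n})$, which contradicts Lemma 4. ∎

### A.4 The Upper Bounds

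**Proof of Lemma 3.** Put
$$h_t=\Phi_0m_t,\quad a_t=h_t-\hat h_t,\quad E=\Psi-\Psi_\star,\quad E_+=\Psi_+-\Psi_\star .$$
Then $m_t=\Psi_\star^\top h_t$. Condition on designs satisfying (F1). For any matrix $E'$ and any vectors $u_t$ with $\|u_t\|\le2\beta$,
$$\sum_t\|X_tE'^\top u_t\|^2\le4J(E').\tag{8}$$

*A feasible point.* Decompose the normalized noise as $w_t=X_t\Psi^\top\xi_t+\Pi_tw_t$, where $\Pi_t$ projects onto the orthogonal complement of the range of $X_t\Psi^\top$. Since $\Psi\Psi^\top\succeq I$, each $\xi_t$ is centered Gaussian with covariance at most $(2\sigma^2/N')I$. For large $C_1$, we have $\max_t\|\xi_t\|\le\beta/2$ with probability $1-T^{-2}$. Then $(\Psi_\star,(a_t+\xi_t)_t)$ is feasible in (4), with residuals $\Pi_tw_t-X_tE^\top a_t$.

*The basic inequality.* Let $(\Psi_+,(g_t))$ be optimal. Put $u_t=g_t-a_t-\xi_t$, so $\|u_t\|\le2\beta$. The fitted values of the two points differ by $v=(v_t)_t$, where $v_t=X_t(E_+^\top\hat h_t+\Psi^\top u_t)$.

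The vector $(\Pi_tv_t)_t$ lies in the subspace $\{(\Pi_tX_t\Delta^\top\hat h_t)_t:\Delta\in\mathbb R^{r\times d}\}$. This subspace has dimension at most $rd$ and does not depend on the noise. The projection of $w$ onto it has norm $Z$ with $Z^2\lesssim\sigma^2d/N'$, with probability $1-e^{-d}$. Comparing objective values gives
$$\|v\|^2+J(E_+-E)\le2\big(Z+J(E)^{1/2}\big)\|v\|+J(E).$$
Since $J^{1/2}$ is a norm, it follows that
$$\|v\|^2+J(E_+)\lesssim S:=Z^2+J(E).\tag{9}$$

*Returning to the model.* Let $\nu_t=E_+^\top h_t+\Psi_\star^\top u_t$. Then
$$\nu_t=(E_+^\top\hat h_t+\Psi^\top u_t)+E_+^\top a_t-E^\top u_t,\qquad\Psi_+^\top(h_t+u_t)-m_t=\nu_t+E_+^\top u_t .$$
By (8), (9) and (F1), both $\sum_t\|\nu_t\|_{\Sigma_t}^2$ and $T\mathcal R(\Psi_+)$ are $O(S)$.

Let $V=\Phi_\star\Phi_0^\top$ and $\Delta=VE_+(I-\Pi_{\Phi_\star})$. Since $h_t=V^\top f_t$, the vector $\nu_t$ equals $\Delta^\top f_t$ plus an element of the true row space. Hence $\sum_t\|\nu_t\|_{\Sigma_t}^2\ge T\lambda\|\Delta\|_F^2$.

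The singular values of $V$ are at least $\sqrt3/2$. The rows of $E_+$ are orthogonal to $\Phi_0$, so $I-\Pi_{\Phi_\star}$ preserves at least a fraction $\sqrt3/2$ of their length. Thus $\|\Delta\|_F\ge\frac34\|E_+\|_F$. Finally $J(E)\le2\beta^2T\bar\kappa\|E\|_F^2$. Dividing by $T$ proves the lemma. ∎

The proof uses only a comparison of objective values. It therefore suffices to solve (4) to additive accuracy $\sigma^2/N$, which takes polynomial time.

**Proof of Theorem 3.** *(a)* Let $M$ have rows $m_t$, and let $M+Z_j$ have rows $\hat m_t^{(j)}$. Condition on designs satisfying (F1). The rows of the $Z_j$ are then independent centered Gaussians with covariances at most $\varsigma^2I$, where $\varsigma^2=10\sigma^2/N\le1$.

Put $\Gamma=M^\top M/T$ and $\hat\Gamma=(M+Z_1)^\top(M+Z_2)/T$. We have $\|M\|\le2\sqrt T$, and (F2) gives $\|Z_1\|\lesssim\sqrt T$. Two more applications of (F2) yield
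$$\|\hat\Gamma-\Gamma\|=\tfrac1T\|(M+Z_1)^\top Z_2+Z_1^\top M\|\lesssim\omega.$$
By task diversity and Weyl's inequality,
$$\frac{\operatorname{dist}(\Phi_0,\Phi_\star)}{3r}\le\|(I-\Pi_{\Phi_0})\Gamma\|\le\sigma_{r+1}(\hat\Gamma)+\|\hat\Gamma-\Gamma\|\le2\|\hat\Gamma-\Gamma\|.$$

*(b)* For large $C_0$, part (a) gives $\operatorname{dist}(\Phi_0,\Phi_\star)\le1/2$. The third batch is independent of $\Phi_0$. So each $\hat h_t-\Phi_0m_t$ is a centered $r$-dimensional Gaussian with covariance at most $\varsigma^2I$. With probability $1-T^{-2}$, all of them have norm at most $\beta/2$, for both batch sizes used.

Let $e_k=\|\Psi-\Psi_\star\|_F^2$ after step $k$. Since $\Psi_\star-\Phi_0=V^{-1}\Phi_\star(I-\Pi_{\Phi_0})$, we have $e_0\lesssim\operatorname{dist}(\Phi_0,\Phi_\star)^2\lesssim\omega^2$. Lemma 3 with $N'=N/5$ gives (b).

*(c)* Apply Lemma 3 at each step, conditionally on the earlier batches. The burn-in ensures $5C_2K\sigma^2\chi\log T/N\le1/2$. Therefore
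$$e_k\le\frac{5C_2K\omega^2}{\lambda}+\frac{e_{k-1}}2\quad(k<K),\qquad e_K\le\frac{5C_2\omega^2}\lambda+\frac{e_{K-1}}{2K}.$$
As $2^{K-1}\ge4\bar\kappa\ge\lambda$, we get $e_{K-1}\lesssim K\omega^2/\lambda$ and then $e_K\lesssim\omega^2/\lambda$. Since $\Psi_\star\Psi_\star^\top\succeq I$, we have $\operatorname{dist}(\hat\Phi,\Phi_\star)^2\le e_K$. Because $K=O(d)$, the total failure probability is $O(1/d)$. ∎

**Proof of Corollary 1.** For the first claim, repeat the proof of Theorem 3(b) with $e_0\lesssim1/\kappa\le1/\bar\kappa$, and use $d\le T$.

For the second, take the family of Theorem 1 with $T=d$, $\Lambda=d^2$, $\sigma=1$ and $N=d^a$, for an integer $a\ge2/\zeta$. Lemma 1 gives $\kappa\lesssim d^{a+3}$. The fixed matrix $\Phi_0=[I_2\ \ 0]$ is within $\epsilon\sqrt n\le d^{-a/2}$ of $\Phi_\star$, and $d^{-a/2}\le\kappa^{-1/2+\zeta}$ for large $d$. If $\mathcal R(\hat\Phi)<c_L\Lambda\epsilon^2=c_L\alpha^2\sigma^2d/N$, then (3) gives $\operatorname{dist}(\hat\Phi,\Phi_\star)<\epsilon=\alpha\omega/\sqrt d$. This contradicts Theorem 1(b). ∎
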